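# Proximity Function Minimization Without Separability: Divergence of Multiprojection Algorithms for the Quantum Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiprojection algorithms of Byrne and Censor minimize an average Bregman distance to finitely many convex sets. Their convergence theory allows minimizers on the boundary of the zone, and assumes distances that are jointly convex and separable. We show that separability cannot be dropped, even for the quantum relative entropy. For every $n\ge3$ we give two explicit compact convex sets of $n\times n$ matrices for which the two simultaneous algorithms and the alternating minimization method of Csiszár and Tusnády diverge from *every* positive definite starting point, although minimizers exist. The sets may be chosen to intersect or to be disjoint. The set of cluster points is homeomorphic to a prescribed continuum in projective space of dimension $n-2$.

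We also determine limits on such examples. When minimizers exist and each set contains a positive definite matrix, the three algorithms converge for $n\le2$. For $n=3$ they converge if the objective gap at distance $d$ from the solution set is at least $\exp(-K\log^2(1/d))$, which covers intersecting semialgebraic sets. For alternating minimization between two sets, the exponent $2$ cannot be increased.

# 1 Introduction

Suppose that closed convex sets $C_1,\dots,C_m$ describe constraints on an unknown object, and that these constraints may conflict. One then looks for a point whose average distance to the sets is least. Byrne and Censor [6] gave algorithms that do this by averaging Bregman projections. Minimizers often lie on the boundary of the zone of the Bregman function, as they do in emission tomography, and the theory in [6] was designed to include that case. It rests on two assumptions about the distances: joint convexity and separability.

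The natural test of the second assumption is the matrix version of the Kullback–Leibler distance. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. For positive semidefinite $n\times n$ matrices over $\mathbb K$, the *quantum relative entropy* is

$$D(X,Y)\triangleq\operatorname{tr}(X\log X-X\log Y-X+Y).\tag{1.1}$$

This is the Bregman distance of $\operatorname{tr}X\log X$. It is jointly convex, by Lindblad [14], and it is separable on diagonal matrices. Alternating minimization of (1.1) is used in quantum information theory; see, e.g., Hayashi [11].

Much of the theory does not need separability. Eggermont and LaRiccia [10] derived the four-point property of Csiszár and Tusnády [8] from joint convexity, and convergence of the objective values follows; see also Léger and Aubin-Frankowski [13]. Bauschke, Combettes and Noll [2] proved convergence of the iterates for a class of jointly convex distances, not necessarily separable, when there is a minimizer in the interior of the zone.

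At the boundary, the argument of [6] uses continuity of the distance in its second variable [6, Corollary 7.1]. That property is known to fail for (1.1); see Doljansky and Teboulle [9]. For example, rotate $\operatorname{diag}(1,e^{-t})$ through the angle $t^{-1/2}$ to obtain $Y_t$. Then $Y_t\to Z=\operatorname{diag}(1,0)$, while $D(Z,Y_t)\to1$. Pauwels [15] showed that such failures are forced by nonpolyhedral domains. They obstruct the proof, but do not decide whether the iterates converge. Bolte and Pauwels [4] obtained a nonconvergent Bregman gradient sequence using a Legendre function built for that purpose. For recent work on convergence of that gradient method, see Chen and So [7].

Here the distance is the standard one, and divergence occurs from every positive definite starting point (Theorem 4.1). Joint convexity, the three- and four-point properties and Assumptions 3.1–3.3 of [6] all hold in the example, so together they do not ensure convergence to a boundary minimizer. Theorem 3.1 shows that the matrix size $3$ is least possible. Theorems 3.1 and 4.2 identify the critical growth exponent at that size for alternating minimization. We know of no earlier example of divergence of these algorithms for (1.1).

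The construction confines the iterates by half-spaces that turn very slowly. The idea that projections onto slowly turning sets can move a point far with little loss is familiar from Hundal's example [12] in infinite-dimensional Hilbert space. In our setting the quantity that survives is the discontinuity of $D$ just described. It distorts the visible part of the matrix, in a direction that the half-spaces can steer.

# 2 The algorithms and their product space formulation

We write $\langle X,Y\rangle=\operatorname{tr}XY$ for Hermitian matrices, $\|\cdot\|$ for the associated norm, and $\langle x,y\rangle=\operatorname{Re}x^*y$ for vectors. The letters $c,K$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Kg$. The set of *density matrices* is

$$\Omega\triangleq\{X\succeq0\mid\operatorname{tr}X=1\}.$$

Let $KL(x,y)=x\log(x/y)-x+y$. If $X$ and $Y$ have orthonormal eigenvectors $x_i,y_j$ with eigenvalues $\lambda_i,\mu_j$, then

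$$D(X,Y)=\sum_{i,j}|x_i^*y_j|^2KL(\lambda_i,\mu_j).\tag{2.1}$$

This also defines $D$ for singular matrices. The function $D$ is jointly convex and lower semicontinuous. It is finite exactly when the range of $X$ lies in that of $Y$. By (2.1), $D(X,Y)\ge c\|X-Y\|^2$ on bounded sets. Moreover,

$$D(xX,yY)=KL(x,y)+xD(X,Y)\qquad(X,Y\in\Omega,\ x,y>0).\tag{2.2}$$

Throughout, each $C_i$ is a closed convex set of positive semidefinite matrices containing a positive definite matrix. For $X\succ0$, let $P_i(X)$ minimize $D(\cdot,X)$ over $C_i$, and let $\tilde P_i(X)$ minimize $D(X,\cdot)$ over $C_i$. Both exist, are unique and are positive definite. For $P_i$ see [1, Theorem 3.12]. For $\tilde P_i$, note that $D(X,\cdot)$ is strictly convex, with compact level sets consisting of positive definite matrices. By (2.2), both projections of $X$ onto $\Omega$ equal

$$\hat X\triangleq X/\operatorname{tr}X.$$

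Fix weights $\omega_i>0$ with sum one. Each algorithm is initialized with an arbitrary $X^0\succ0$.

**Algorithm 2.1.** **Iterative Step:** $X^{k+1}=\sum_i\omega_iP_i(X^k)$.

**Algorithm 2.2.** **Iterative Step:** $X^{k+1}=\exp\big(\sum_i\omega_i\log\tilde P_i(X^k)\big)$.

**Algorithm 2.3** (two sets). **Iterative Step:** $X^{k+1}=P_1(\tilde P_2(X^k))$.

The first two are Algorithms 4.1 and 4.2 of [6] for the distances $\omega_iD$. The third is the method of [8]. It also describes Algorithms 4.3 and 4.4 of [6] with one set and one hard constraint.

Following Pierra [16] and [6], put $\mathbf D(p,q)=\sum_i\omega_iD(p_i,q_i)$ and $\bar p=\sum_i\omega_ip_i$ for tuples of positive semidefinite matrices. Choose sets $\mathcal P,\mathcal Q$ as follows.

- For Algorithm 2.1, $\mathcal P=\prod_iC_i$, and $\mathcal Q$ consists of the tuples with equal components.
- For Algorithm 2.2, these two sets are interchanged.
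- For Algorithm 2.3, tuples have one component, of weight one, and $\mathcal P=C_1$, $\mathcal Q=C_2$.

In each case, for $k\ge1$,

$$q^k=\operatorname*{argmin}_{q\in\mathcal Q}\mathbf D(p^k,q),\qquad p^{k+1}=\operatorname*{argmin}_{p\in\mathcal P}\mathbf D(p,q^k),\qquad X^k=\bar p^{\,k}.$$

Let $d^*$ be the infimum of $\mathbf D$ on $\mathcal P\times\mathcal Q$. Define the *solution set* and the *gaps* by

$$\mathcal Z\triangleq\{\bar p\mid(p,q)\in\mathcal P\times\mathcal Q,\ \mathbf D(p,q)=d^*\},\qquad\Delta_k\triangleq\mathbf D(p^k,q^k)-d^*.$$

For Algorithms 2.1 and 2.2, $\mathcal Z$ is the set of minimizers of the corresponding proximity function. If the sets $C_i$ have a common point, then $\mathcal Z=\bigcap_iC_i$ for all three algorithms.

# 3 What alternating minimization still yields

In this section we assume $\mathcal Z\neq\emptyset$. The first lemma is the part of the argument in [6, 8, 10] that does not use separability.

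**Lemma 3.1** *For an optimal pair $(p,q)$, the sequences $\mathbf D(p,p^k)$ and $\mathbf D(p,q^k)$, $k\ge1$, are nonincreasing. So is $D(Z,X^k)$, for each $Z\in\mathcal Z$. The sequence $\{X^k\}$ is bounded, its cluster points lie in $\mathcal Z$, and*

$$\sum_k\Delta_k<\infty,\qquad D(X^k,X^{k+1})\le\Delta_k-\Delta_{k+1}.\tag{3.1}$$

**Proof:** For $p\in\mathcal P$ and $q\in\mathcal Q$ we have the three- and four-point inequalities

$$\mathbf D(p,p^{k+1})+\mathbf D(p^{k+1},q^k)\le\mathbf D(p,q^k)\le\mathbf D(p,p^k)+\mathbf D(p,q).\tag{3.2}$$

The first is the optimality condition for $p^{k+1}$. For the second, joint convexity and optimality of $q^k$ give

$$\mathbf D(p,q)\ge\mathbf D(p^k,q^k)+\langle\nabla_1\mathbf D(p^k,q^k),p-p^k\rangle=\mathbf D(p,q^k)-\mathbf D(p,p^k).$$

For an optimal pair, (3.2) implies

$$\mathbf D(p,p^{k+1})+\Delta_{k+1}\le\mathbf D(p,q^k)-d^*\le\mathbf D(p,p^k).$$

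This proves the first assertion and summability. The number $D(\bar p,X^k)$ equals $\mathbf D(p,p^k)$ for Algorithms 2.2 and 2.3. For Algorithm 2.1 it differs from $\mathbf D(p,q^k)$ by a constant. By (2.2), $p^k$ and $q^k$ are bounded, and by lower semicontinuity their cluster pairs are optimal. Finally, put $p=p^k$ in the first inequality of (3.2), and use $D(X^k,X^{k+1})\le\mathbf D(p^k,p^{k+1})$, which follows from joint convexity. ∎

**Definition 3.1** *The problem has growth exponent $\gamma\ge1$ if, on each bounded subset of $\mathcal P\times\mathcal Q$, there is $K$ such that*

$$\mathbf D(p,q)-d^*\ge\exp\big(-K\log^\gamma(1/d)\big)\quad\text{whenever}\quad0<d=\operatorname{dist}(\bar p,\mathcal Z)\le\tfrac12.$$

Exponent $1$ is a Hölder error bound. The condition weakens as $\gamma$ increases.

**Theorem 3.1** *Let $\mathcal Z\ne\emptyset$, and let $n_0$ be the largest rank of a member of $\mathcal Z$. Each of Algorithms 2.1–2.3 converges to a member of its solution set if either*

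*(a) $n_0\in\{0,1,n\}$, or*

*(b) $n_0=n-1$ and the problem has growth exponent $2$.*

*In particular, convergence holds for $n\le2$, and for $n=3$ under growth exponent $2$.*

**Proof:** If $Z\in\mathcal Z$ and $Z'$ is a cluster point, then $D(Z,Z')\le\lim_kD(Z,X^k)<\infty$. Hence all cluster points have the same range, and it contains the range of every member of $\mathcal Z$. Its dimension is $n_0$. Also, if $D(Z,X^k)\to0$ along a subsequence, then $X^k\to Z$ by monotonicity.

(a) The case $n_0=0$ is immediate. If $n_0=n$, use the continuity of $D(Z,\cdot)$ at a positive definite cluster point $Z$. If $n_0=1$, the cluster points are multiples $xQ$ of one rank-one projection, and

$$D(xQ,X^k)=x\log x-x-x\langle Q,\log X^k\rangle+\operatorname{tr}X^k.$$

If two values of $x$ occurred, convergence of these two sequences would force $\operatorname{tr}X^k$ to converge, a contradiction.

(b) Suppose that $\{X^k\}$ diverges. Choose coordinates so that the last basis vector $e_n$ spans the kernel of the cluster points. For large $k$, the matrix $X^k$ has $n-1$ eigenvalues in $[c,K]$ and one eigenvalue $e^{-t_k}\to0$, with unit eigenvector $v_k$. Let $\vartheta_k$ be the sine of the angle between the lines of $v_k$ and $e_n$. Then

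$$c\vartheta_k^2\le X^k_{nn}\le\operatorname{dist}(X^k,\mathcal Z)\to0.\tag{3.3}$$

We claim that $t_k\vartheta_k^2\ge c$ for large $k$. Otherwise $t_k\vartheta_k^2\to0$ and $X^k\to Z$ along a subsequence. Along it,

$$\langle Z,\log X^k\rangle=\big\langle Z,\log\big(X^k+(1-e^{-t_k})v_kv_k^*\big)\big\rangle-t_kv_k^*Zv_k\to\operatorname{tr}Z\log Z.$$

Thus $D(Z,X^k)\to0$, contrary to divergence.

In (2.1), keep only the terms pairing $v_{k+1}$ with the $n-1$ leading eigenvectors of $X^k$. Since the sine of the angle is a metric on lines,

$$D(X^k,X^{k+1})\ge ct_{k+1}\big(1-|v_k^*v_{k+1}|^2\big)\ge c\Big(\frac{\vartheta_k}{\vartheta_{k+1}}-1\Big)^2.$$

By (3.1) and the Cauchy–Schwarz inequality, for large $j<k$,

$$\log\frac{\vartheta_j}{\vartheta_k}\le K\sum_{i=j}^{k-1}\sqrt{\Delta_i-\Delta_{i+1}}\le K\Big(\sum_{i\ge j}\Delta_i\Big)^{1/2}\Big(\log\frac{\Delta_j}{\Delta_k}\Big)^{1/2}.$$

Here $\Delta_i>0$ because $X^i\notin\mathcal Z$, and we used $1-x\le-\log x$. The growth condition and (3.3) give $\log(1/\Delta_k)\le K\log^2(1/\vartheta_k)$. Divide by $\log(1/\vartheta_k)$ and let $k\to\infty$. We obtain $\sum_{i\ge j}\Delta_i\ge c$ for all large $j$, contradicting (3.1). ∎

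**Corollary 3.1** *If $n=3$ and the sets $C_i$ are semialgebraic with a common point, then Algorithms 2.1–2.3 converge to a common point.*

**Proof:** On bounded sets, $\mathbf D(p,q)\ge c\max_i\operatorname{dist}(\bar p,C_i)^2$. By the Łojasiewicz inequality [3, Corollary 2.6.7], the right side is at least a constant times a power of $\operatorname{dist}(\bar p,\bigcap_iC_i)$. So the problem has growth exponent $1$. ∎

# 4 The main results

## 4.1 The two sets

Let $n\ge3$. Let $\Gamma$ be a compact connected set of rank-one orthogonal projections on $\mathbb K^{n-1}$, with more than one point. Choose a $C^1$ curve $u(s)$, $s\ge1$, of unit vectors in $\mathbb K^{n-1}$ such that, as $s\to\infty$,

$$su'(s)\to0\quad\text{and the cluster set of }u(s)u(s)^*\text{ is }\Gamma.\tag{4.1}$$

For example, when $n=3$ a circle $\Gamma$ is obtained from

$$u(s)=\big(\cos\log\log(s+2),\ \sin\log\log(s+2)\big).$$

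For general $\Gamma$, concatenate finite chains in $\Gamma$, the $j$th having steps at most $1/j$ and passing within $1/j$ of every point. Join consecutive points by shortest arcs and lift the path to the sphere. Traverse it with speed at most one, slowing to rest at the corners, and substitute $\log\log(s+2)$ for time.

Fix $\beta>1$ and a $C^1$ function $h$ on $[1,\infty)$ with $h'(s)/s^\beta\to\infty$. Writing $r=e^{-s}$, define

$$L(s)\triangleq\begin{pmatrix}0&-ru(s)\\-ru(s)^*&1\end{pmatrix},\qquad N(s)\triangleq L(s)-s^{-\beta}r^2I,$$

$$\varphi(X)\triangleq\sup_{s\ge1}e^{-h(s)}\langle N(s),X\rangle.\tag{4.2}$$

The function $\varphi$ is the support function of the compact set $\{e^{-h(s)}N(s)\mid s\ge1\}\cup\{0\}$. It is therefore continuous, convex, nonnegative and positively homogeneous. For $X\succeq0$ we have $\varphi(X)=0$ exactly when $X_{nn}=0$. Indeed, $\langle N(s),X\rangle\to X_{nn}$ as $s\to\infty$, and $X_{nn}=0$ makes the last row and column vanish.

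Our two sets are $\Omega$ and, for a fixed $0<\alpha\le1$,

$$C\triangleq\{X\succeq0\mid\operatorname{tr}X+\varphi(X)\le\alpha\}.\tag{4.3}$$

Both are compact and convex, and both contain positive definite matrices. They are disjoint if $\alpha<1$. If $\alpha=1$, they meet in the face $\{X\in\Omega\mid X_{nn}=0\}$. We write $Z_0=\operatorname{diag}(I/(n-1),0)$ for the center of this face.

**Theorem 4.1** *Let $n\ge3$, $0<\alpha\le1$, $\beta=2$ and $h(s)=e^{3s}$. Apply any of Algorithms 2.1–2.3 to the sets $C$ and $\Omega$, in either order and with any fixed positive weights. Then $\mathcal Z\ne\emptyset$, but for every $X^0\succ0$ the cluster set of $\{X^k\}$ is homeomorphic to $\Gamma$. In particular, the sequence diverges.*

**Theorem 4.2** *Let $n\ge3$, $0<\alpha\le1$, $\gamma>2$, $\beta=\gamma/2$ and $h(s)=s^\gamma$. For Algorithm 2.3 with $C_1=C$ and $C_2=\Omega$, the conclusions of Theorem 4.1 hold, and the problem has growth exponent $\gamma$.*

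We first locate the constraints that can be active. We then analyze any sequence that takes very small steps against those constraints, and finally show that the algorithms generate such sequences.

## 4.2 The active constraints

Call $s$ *active* at $Y\succ0$ if it attains the supremum in (4.2). Since $\varphi(Y)>0$, active values exist, and $\partial\varphi(Y)$ is the convex hull of the corresponding matrices $e^{-h(s)}N(s)$. Activity is unchanged when $Y$ is multiplied by a positive number.

**Lemma 4.1** *Let $Y\in\Omega$ be positive definite and put $\delta=Y_{nn}$. As $\delta\to0$, uniformly over such $Y$ and over active $s$,*

$$\tfrac14\sqrt\delta\le r\le3s^\beta\sqrt\delta,\qquad\langle L(s),Y\rangle=(1+o(1))s^{-\beta}r^2.\tag{4.4}$$

*Consequently $s=\frac12\log(1/\delta)+O(\log\log(1/\delta))$.*

**Proof:** Let $b$ be the last column of $Y$ without its last entry. Since $Y^2\preceq Y$, we have $|b|\le\sqrt\delta$. Put

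$$g(s)=\langle N(s),Y\rangle=\delta-2r\langle u(s),b\rangle-s^{-\beta}r^2.$$

At an active value $g(s)>0$, so $s^{-\beta}r^2<\delta+2r\sqrt\delta$. This gives the upper bound on $r$, and hence $s\to\infty$.

The maximum is therefore interior, and $h'(s)g(s)=g'(s)=O(r\sqrt\delta+r^2)$. Thus

$$g(s)=o(s^{-\beta})(r\sqrt\delta+r^2).$$

Substitution in the definition of $g$ gives $\delta\le3r\sqrt\delta+r^2$ for small $\delta$, so $\sqrt\delta\le4r$. It follows that $g(s)=o(s^{-\beta}r^2)$, which completes (4.4). Taking logarithms gives the last assertion. ∎

## 4.3 The motion near the face

For a Hermitian matrix $H$, put $\psi(H)=\log\operatorname{tr}e^H$ and $\rho(H)=e^{H-\psi(H)I}$. The function $\psi$ is convex, and its gradient $\rho$ is Lipschitz. Every positive definite density matrix is $\rho(H)$ for a unique $H$ of the form

$$H=\begin{pmatrix}A&B\\B^*&-t\end{pmatrix},\quad\operatorname{tr}A=0.\qquad\text{We write}\quad\rho(H)=\begin{pmatrix}U&b\\b^*&\delta\end{pmatrix}.\tag{4.5}$$

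In these coordinates $D(Z_0,\rho(H))=\psi(H)-\log(n-1)$. The following estimates are proved in Appendix A.

**Lemma 4.2** *Fix $R$, and consider the matrices (4.5) with $\psi(H)\le R$. Then $A$ is bounded, and $\delta\to0$ implies $t\to\infty$. Uniformly as $t\to\infty$:*

*(i) $|B|^2=O(t)$ and $e^H=\operatorname{diag}\big(\exp(A+BB^*/t),0\big)+o(1)$;*

*(ii) $\delta\asymp|B|^2/t^2+e^{-t}=O(1/t)$ and $\lambda_{\min}(\rho(H))\asymp e^{-t}$;*

*(iii) $U\succeq cI$ and $b=UB/t+o(|B|/t)$;*

*(iv) $\psi(H)-\log\operatorname{tr}e^A\asymp|B|^2/t+e^{-t}$.*

By (i), the term $BB^*/t$ affects the limit even though the last row of $\rho(H)$ tends to zero. We show next that this term stays away from zero and that its direction follows $u$.

**Proposition 4.1** *Let $X^k,Y^k\in\Omega$ be positive definite, with $D(Z_0,X^k)$ bounded and $\delta_k\triangleq Y^k_{nn}\to0$. Suppose that $X^k-Y^k=O(\delta_k^2)$ and*

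$$\log X^{k+1}=\log X^k-\kappa_k\big(L_k+O(\delta_k^2)\big)+\nu_kI,\qquad0\le\kappa_k=O(\delta_k^2),\tag{4.6}$$

*where $\nu_k$ is real and $L_k$ is a convex combination of matrices $L(s)$ with $s$ active at $Y^k$. Then the cluster set of $\{X^k\}$ is homeomorphic to $\Gamma$.*

**Proof:** *Step 1: interpolation.* Write $X^k=\rho(H_k)$ as in (4.5). Since the upper left block of $L_k$ is zero,

$$H_{k+1}-H_k=-\kappa_k\big(L_k+O(\delta_k^2)\big).$$

Thus $t_{k+1}-t_k=\kappa_k(1+O(\delta_k^2))$, and $t_k\to\infty$ by Lemma 4.2. Discard an initial part of the sequence, join the $H_k$ by segments, and parametrize the resulting path by $t$. Convexity shows that $\psi$ is bounded on the path, so Lemma 4.2 applies along it. All derivatives below are taken within segments.

On the $k$th segment, $\rho(H(t))=Y^k+O(\delta_k^2)$. Hence $\delta(t)/\delta_k\to1$ and

$$H'=-L_k+O(\delta^2).\tag{4.7}$$

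In particular $A'=O(t^{-2})$, so $A$ has a limit $A_\infty$. Define $\sigma(t)$ by

$$e^{-2\sigma}=|B|^2/t^2+e^{-t}.$$

Then $e^{-2\sigma}\asymp\delta$ and $\frac12\log t-K\le\sigma\le t/2$. By Lemma 4.1, every $s$ occurring in $L_k$ satisfies $s=\sigma+O(\log\sigma)$. So $u(s)=u(\sigma)+o(1)$, by (4.1). Since $\delta^2=o(\sigma^{-\beta}r^2)$, we obtain from (4.4)

$$\delta-2r\langle u(s),b\rangle=(1+o(1))\sigma^{-\beta}r^2.\tag{4.8}$$

Let $\bar r$ be the average of the numbers $r=e^{-s}$, with the weights used in $L_k$. By (4.4) and (4.7),

$$B'=\bar r\big(u(\sigma)+o(1)\big),\qquad\bar r\ge c\big(|B|/t+e^{-t/2}\big).\tag{4.9}$$

*Step 2: $B$ becomes parallel or antiparallel to $u(\sigma)$.* Where $B\ne0$, put $y=\langle B,u(\sigma)\rangle/|B|$. Differentiating the definition of $\sigma$ gives

$$|\sigma'|\le\frac{|B'|}{|B|}+\frac1t+\frac12e^{2\sigma-t}\le\frac{|B'|}{|B|}+\frac{1+\sigma}{t}\le K\sigma\frac{\bar r}{|B|}.$$

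The second inequality holds because $xe^{-x}$ decreases for $x\ge1$ and $t\ge2\sigma$. The third follows from (4.9). Since $\sigma u'(\sigma)\to0$, we get

$$y'=\frac{\bar r}{|B|}\big(1-y^2+o(1)\big),\qquad|B|'=\bar r\big(y+o(1)\big).\tag{4.10}$$

If $B$ vanishes at a sufficiently late time, then (4.9) gives $y>1/2$ immediately afterwards. By (4.10) this inequality persists and $|B|$ increases. Hence $B\neq0$ for all large $t$.

For each $0<\epsilon<1$, (4.9) and (4.10) give $y'\ge c_\epsilon/t$ whenever $|y|\le1-\epsilon$ and $t$ is large. If $y>-1+\epsilon$ at such a late time, then $y$ reaches $[1-\epsilon,1]$ and stays there, because $\int^\infty dt/t=\infty$. Therefore either $y\to1$ or $y\to-1$.

*Step 3: the antiparallel case is impossible.* Suppose that $y\to-1$. Lemma 4.2(iii) gives $\langle u(s),b\rangle\le-c|B|/t$. Then (4.8) gives $r\ge c\sigma^\beta|B|/t$ for every $s$ occurring in $L_k$. Also $|B|'\le-\bar r/2$. Thus $\Lambda=-\log|B|$ satisfies

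$$\Lambda'\ge c\sigma^\beta/t,$$

and in particular $\Lambda\to\infty$. On the other hand, (4.9) gives

$$|B(t)|\ge\tfrac12\int_t^\infty\bar r\ge ce^{-t/2}.$$

Hence $e^{-2\sigma}\le K|B|^2$, that is, $\sigma\ge\Lambda-K$. For large $t$ it follows that $\Lambda'/\Lambda^\beta\ge c/t$. The left side has a finite integral, since $\beta>1$, and the right side does not. So $y\to1$.

*Step 4: the term $BB^*/t$ survives.* Now $|B|$ is eventually increasing, so $\delta\asymp|B|^2/t^2$. Lemma 4.2(iii) gives $\langle u(s),b\rangle\ge c\sqrt\delta$. The right side of (4.8) is positive, and therefore $r\le K\sqrt\delta$.

Put $V=\psi(H)-\log\operatorname{tr}e^A$. By Lemma 4.2(iv), $V\ge ct\delta>0$. By (4.7) and (4.8),

$$V'=-\langle L_k,\rho(H)\rangle+O(\delta^2)=O(\delta\sigma^{-\beta}).$$

Consequently

$$|(\log V)'|\le\frac{K}{t\log^\beta t}.$$

This is integrable, so $V$ has a finite, strictly positive limit. Thus $\psi(H)\to\psi_\infty>\log\operatorname{tr}e^{A_\infty}$.

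*Step 5: the cluster set.* For a rank-one projection $Q$, the function $\tau\mapsto\log\operatorname{tr}\exp(A_\infty+\tau Q)$ is strictly increasing and unbounded. It equals $\psi_\infty$ at a unique $\tau(Q)>0$, which depends continuously on $Q$. Define

$$\Phi(Q)=\operatorname{diag}\big(\exp(A_\infty+\tau(Q)Q-\psi_\infty I),\,0\big).$$

This map is continuous. It is injective, since $\tau(Q)Q$ can be recovered from the logarithm of its upper left block.

Because $y\to1$ and $|B|^2/t$ is bounded, Lemma 4.2(i) gives

$$\rho(H(t))=\Phi\big(u(\sigma)u(\sigma)^*\big)+o(1).$$

The function $\sigma$ is continuous and tends to infinity, so the path has cluster set $\Phi(\Gamma)$. Its segments have lengths tending to zero, so $\{X^k\}$ has the same cluster set. ∎

## 4.4 Proofs of Theorems 4.1 and 4.2

We treat the two theorems together until the last steps.

*Approach to the face.* In each of the problems, a pair $(p,q)$ has one component $Y$ constrained to $C$ and one constrained to $\Omega$. Let $\chi(z)$ be the optimal value of the same problem for $1\times1$ matrices, with $C$ and $\Omega$ replaced by $\{z\}$ and $\{1\}$. The function $\chi$ is convex and nonnegative and vanishes only at $1$. Hence it is strictly decreasing on $[0,1]$. By (2.2),

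$$\mathbf D(p,q)\ge\chi(\operatorname{tr}Y)\ge\chi(\alpha).$$

Equality holds for a pair whose components are all positive multiples of $Z_0$. So $d^*=\chi(\alpha)$ and $\mathcal Z\ne\emptyset$.

Let $Y^k$ be the projection onto $C$ computed in passing from $X^k$ to $X^{k+1}$. Apply Lemma 3.1 with this optimal pair, and use (2.2). The traces of $X^k$ and $Y^k$ stay in a compact subset of $(0,\infty)$, and $D(Z_0,\hat X^k)$ and $D(Z_0,\hat Y^k)$ are bounded. Since $\Delta_k\to0$, we have $\operatorname{tr}Y^k\to\alpha$. Then (4.3) gives $\varphi(Y^k)\to0$, and by compactness

$$\delta_k\triangleq\hat Y^k_{nn}\to0.$$

It remains to verify the step conditions of Proposition 4.1 for $\hat X^k$ and $\hat Y^k$.

*The projection onto $C$.* Let $X$ be the matrix being projected, which is $X^k$ or $\hat X^k$. The projection is positive definite, and small positive multiples of $I$ satisfy (4.3) strictly. So there are $\mu\ge0$ and $G\in\partial\varphi(Y^k)$ such that

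$$\log X=\log Y^k+\mu(I+G)\qquad\text{or}\qquad X=(1+\mu)Y^k+\mu\exp'(\log Y^k)[G],$$

according as the projection is in the first or the second variable. Here $\exp'$ is the derivative of the matrix exponential. The second formula uses $\nabla_2D(X,Y)=-\log'(Y)[X-Y]$.

Write $G=gN$, where $N$ is a convex combination of active matrices $N(s)$ and $0<g\le\max e^{-h(s)}$, the maximum being over active $s$. Since $h(s)/s\to\infty$, Lemma 4.1 gives $g=O(\delta_k^2)$. In the first case $\mu$ is bounded, because $\operatorname{tr}X\ge e^{\mu(1-\|G\|)}\operatorname{tr}Y^k$.

Put $Y=\hat Y^k$. We have shown that $X^k$ is a positive multiple of

$$X^\circ=\exp(\log Y+aN)\qquad\text{or}\qquad X^\circ=Y+a\exp'(\log Y)[N],\tag{4.11}$$

where $a=\mu g$ or $a=\mu g/(1+\mu)$, respectively. Thus $0\le a=O(g)$. By Duhamel's formula, the first two derivatives of the exponential are bounded on Hermitian matrices that are uniformly bounded above. In both cases, therefore,

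$$X^\circ=Y+a\exp'(\log Y)[N]+O(a^2)=Y+O(a).\tag{4.12}$$

In particular, $\hat X^k-\hat Y^k=O(\delta_k^2)$.

*Completion of Theorem 4.1.* For $h(s)=r^{-3}$, Lemma 4.1 gives $a\le K\exp(-\delta_k^{-5/4})$ for large $k$. Lemma 4.2(ii), applied to $Y$, gives

$$\lambda\triangleq\lambda_{\min}(Y)\ge c\exp(-K/\delta_k).$$

Hence $a/\lambda^2=O(\delta_k^2)$. On matrices $\succeq(\lambda/2)I$, the first two derivatives of the logarithm are $O(\lambda^{-1})$ and $O(\lambda^{-2})$. So (4.12) implies, uniformly for $0\le\xi\le1$,

$$\log\big((1-\xi)Y+\xi X^\circ\big)=\log Y+\xi aN+O(a^2/\lambda^2).\tag{4.13}$$

Both projections onto $\Omega$ are rescalings. Thus $X^{k+1}$ is a positive multiple of

$$(1-\xi)Y+\xi X^\circ\qquad\text{or}\qquad\exp\big((1-\xi)\log Y+\xi\log X^\circ\big),$$

where $\xi\ge0$ and $1-\xi\ge c$. For Algorithm 2.3 we have $\xi=0$. Apply (4.13) with this $\xi$ and with $\xi=1$. Up to a multiple of $I$,

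$$\log\hat X^{k+1}-\log\hat X^k=-(1-\xi)a\big(N+O(\delta_k^2)\big).$$

Since $N(s)$ and $L(s)$ differ by a multiple of $I$, this is (4.6). By Proposition 4.1, the cluster set of $\{\hat X^k\}$ is homeomorphic to $\Gamma$.

Finally, $\operatorname{tr}X^k$ has a positive limit. If $\omega$ is the weight of $C$, the limit is $1-\omega+\omega\alpha$ for Algorithm 2.1 and $\alpha^\omega$ for Algorithm 2.2. For Algorithm 2.3 it is $\alpha$ or $1$. The conclusion therefore holds for $\{X^k\}$ as well. ∎

*Completion of Theorem 4.2.* Here $X^{k+1}=Y^k$, and the first formula in (4.11) gives (4.6) with $\kappa_k=a$ and no error term. Since $\operatorname{tr}X^k\to\alpha$, Proposition 4.1 proves the assertion about cluster points.

For the growth condition, note that $\mathcal Z=\{\alpha Z\mid Z\in\Omega,\ Z_{nn}=0\}$. Let $X\in C$ and $W\in\Omega$. Put $x=\alpha-\operatorname{tr}X\ge\varphi(X)$ and $\delta=X_{nn}$. Then

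$$D(X,W)-d^*\ge KL(\alpha-x,1)-KL(\alpha,1)\ge x^2/2.$$

Replacing the last row and column of $X$ by zeros and adding $(x+\delta)Z_0$ produces a member of $\mathcal Z$. Thus $d=\operatorname{dist}(X,\mathcal Z)\le K(x+\sqrt\delta)$. If $\delta>0$, the choice $r=\sqrt\delta/4$ in (4.2) gives

$$x\ge\frac\delta4\exp\big(-\log^\gamma(4/\sqrt\delta)\big).$$

Either $x\ge cd$ or $\sqrt\delta\ge cd$. In both cases $x^2/2\ge\exp(-K\log^\gamma(1/d))$ for $0<d\le1/2$. ∎

# 5 Successive projections and the entropic proximal method

Since the two projections onto $\Omega$ coincide, the iteration in Theorem 4.2 is also Bregman's method of successive projections [5]. With $\alpha=1$, that method diverges from every positive definite starting point for two intersecting compact convex sets of $3\times3$ matrices.

The construction also applies to the matrix entropic proximal method, of the kind studied in [9].

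**Corollary 5.1** *Let $n\ge3$ and let $\varphi$ be the Lipschitz convex function (4.2). For every positive definite $X^0\in\Omega$, the sequence*

$$X^{k+1}=\operatorname{argmin}\{\varphi(X)+D(X,X^k)\mid X\in\Omega\}$$

*has a cluster set homeomorphic to $\Gamma$.*

**Proof:** The iterates are positive definite and satisfy $\log X^k-\log X^{k+1}=G+\nu I$, with $G\in\partial\varphi(X^{k+1})$. Hence

$$D(Z_0,X^k)-D(Z_0,X^{k+1})\ge\langle G,X^{k+1}-Z_0\rangle\ge\varphi(X^{k+1}).$$

So $D(Z_0,X^k)$ is bounded and $\varphi(X^k)\to0$. Put $Y^k=X^{k+1}$, so that $\delta_k=Y^k_{nn}\to0$. As in Section 4.4, $G=gN$ with $g=O(\delta_k^2)$, and Proposition 4.1 applies. ∎

Two questions are not settled here. We do not know whether Corollary 3.1 holds for $n\ge4$. Nor do we know the critical growth for Algorithms 2.1 and 2.2, for which our example uses a much flatter function $\varphi$ than Theorem 4.2 does.

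# 6 Appendix A: The matrix exponential near a face

**Proof of Lemma 4.2:** The bound $\psi(H)\le R$ implies $H\preceq RI$. Thus $A\preceq RI$, and $A$ is bounded because its trace is zero. Jensen's inequality gives $\delta\ge e^{-t-R}$, so $\delta\to0$ implies $t\to\infty$. Positivity of $RI-H$ gives $|B|^2\le\|RI-A\|(R+t)=O(t)$.

By interlacing, the $n-1$ largest eigenvalues of $H$ lie in $[\lambda_{\min}(A),R]$. Hence $\psi(H)$ is bounded below as well. Since $\operatorname{tr}H=-t$, the least eigenvalue is $\ell=-t+O(1)$. Let $v=(w,v_n)$ be a corresponding unit eigenvector, with $v_n\ge0$. The equation $(A-\ell I)w=-Bv_n$ gives

$$w=-v_n\big(B/t+O(|B|/t^2)\big),\qquad v_n\to1.\tag{6.1}$$

(i) The matrix $H_0=H-\ell vv^*$ is bounded and annihilates $v$. Since $v\to e_n$, its last row and column tend to zero. Its upper left block is $A-\ell ww^*=A+BB^*/t+o(1)$. The assertion follows from $e^H=e^{H_0}-(1-e^\ell)vv^*$.

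(ii) The eigenvalue of $\rho(H)$ at $v$ is $e^{\ell-\psi(H)}\asymp e^{-t}$, and the others lie in $[c,1]$. The component of $e_n$ orthogonal to $v$ has length $|w|$. Hence $\delta\asymp v_n^2e^{-t}+|w|^2$, and (6.1) applies.

(iii) Part (i) gives $U\succeq cI$. Comparing the upper right blocks in $\rho(H)H=H\rho(H)$ gives

$$(tI+A)b=(U-\delta I)B.$$

Since $A$ is bounded and $\delta\to0$, the formula for $b$ follows.

(iv) Keep $A$ and $B$ fixed and increase $t$. Then $\partial\psi/\partial t=-\delta$, so the bound $\psi\le R$ is preserved. By (i), $\psi\to\log\operatorname{tr}e^A$. Integrating the estimate in (ii) from $t$ to infinity proves (iv). ∎
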